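# Pairwise Relatedness Controls Task-group Relatedness: A Dimension-free Converse to the Gaussian Correlation Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical discrepancy-dependence measure (EDDM) of Zhang, Tao, Hu and Li records how the failure of one group of tasks to generalize depends on the success of the other tasks. We ask two questions: 1) can groups of tasks be related when no two tasks are? 2) can group relatedness be bounded by pairwise relatedness, uniformly in the function classes and the number of tasks? We show that an entropy condition alone allows strong relatedness that no pair reveals. For Donsker classes, this is impossible in the large-sample limit, and a uniform bound holds. The reason is a new inequality for Gaussian measure. For any number of symmetric convex sets in any dimension, the measure of the intersection exceeds the product of the measures by at most $C[\ln(2+1/\varepsilon)]^{-1/5}$, where $\varepsilon$ is the sum of the pairwise covariances and $C$ is absolute. We also obtain a Poisson limit theorem that needs only two moments, and a finite-sample bound for exponentially large classes.

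## 1 Introduction

Relatedness in multi-task learning is often described two tasks at a time, for example by a task covariance matrix. Zhang, Tao, Hu and Li [1] argued that relatedness between groups must also be considered, and introduced EDDM for this purpose. There is one EDDM for each group, and they noted the cost of estimating all of them. It is natural to ask whether these quantities can detect anything when the pairs detect nothing.

For *associated* random variables, the covariance inequalities of Lebowitz and Newman [2, 3] settle such questions. Empirical discrepancies, however, converge to seminorms of a Gaussian process. These need not be associated, even when each is the absolute value of one coordinate [4, 5].

What is available instead is Royen's Gaussian correlation inequality [6, 7]: $\gamma(K\cap L)\ge\gamma(K)\gamma(L)$ for symmetric convex sets. De, Nadimpalli and Servedio [8] bounded the gap from below using degree-two Hermite coefficients. Equality forces the two sets to depend on orthogonal subspaces [8, 9], so *exact* pairwise independence implies mutual independence. That argument gives no approximate statement uniform in the dimension. Degree-two coefficients do not supply one either: for cubes of measure $1/2$, their norm tends to zero with the dimension. The recent extensions in [9, 10, 11] bound intersections from below, whereas we need an upper bound.

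Results deriving joint asymptotic independence from pairwise conditions are known for individual Gaussian coordinates [12, 13] and for Wiener chaoses of fixed order [14]. To our knowledge, none was known for general symmetric convex sets, even for three sets.

### 1.1 Overview of Main Results

We prove the following.

- The total gap in the Gaussian correlation inequality is bounded by a universal function of the sum of the pairwise gaps (Theorem 4.1). There is no restriction on the dimension, the number of sets or their measures.
- For Donsker classes, pairwise relatedness controls every limiting EDDM. When it is small, the probability that some task fails is close to its value under independence (Theorem 4.2).
- A finite-sample version holds with polylogarithmic dependence on the class sizes (Theorem 5.1).
- The Donsker hypothesis cannot be replaced by uniform convergence at the rate $N^{-1/2}$ (Proposition 4.1).

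The proof adapts Newman's device of dominating a function by one whose correlations have a known sign [3]. We dominate Hessians, using the positivity behind the inequalities of Hu and Hargé [15, 16]. Ehrhard's inequality supplies a convex dominating function at each time of the Ornstein–Uhlenbeck flow. This function is unbounded, so its correlations are not directly controlled by those of the sets. The main step is to truncate it with a loss of convexity that stays small after summation over all times and all sets.

### 1.2 Organization of the Paper

Sections 2 and 3 give the setting and the measures of relatedness. Section 4 states the main results, Section 5 treats finite samples, and Section 6 concludes. Appendices A and B state the analytic tools, and Appendix C contains the proofs.

## 2 Problem Setup

Let $\Lambda=\{1,\dots,M\}$ index the tasks. The data are $N$ i.i.d. copies of a vector $(\mathbf z^{[1]},\dots,\mathbf z^{[M]})$ whose components may be arbitrarily dependent. Task $i$ has a uniformly bounded loss class $\mathcal F^{[i]}$. In regularized multi-task learning, this is the $i$-th projection of the regularized vector-valued class. Its empirical discrepancy, assumed measurable, is
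$$t_N^{[i]}=\sup_{f\in\mathcal F^{[i]}}\big|\mathrm E^{[i]}f-\mathrm E_N^{[i]}f\big|,$$
where $\mathrm E_N^{[i]}$ denotes the sample mean.

Given thresholds $\xi^{[i]}>0$, task $i$ *fails* if $t_N^{[i]}>\xi^{[i]}$ and *succeeds* otherwise. Let $p_{i,N}$ be its failure probability. For $I\subset\Lambda$, let $\mathcal A_I$ be the event that all tasks in $I$ fail, and $\mathcal B_I$ the event that all succeed. The *task-joint probability* of [1] is $1-\Pr\{\mathcal B_\Lambda\}$. We use only definitions from [1].

Throughout, "symmetric" means $K=-K$, and $C$ denotes an absolute constant that may change between occurrences.

## 3 Measures of Pairwise and Task-group Relatedness

**Definition 3.1** ([1]). The EDDM of a group $I$ is
$$\varphi^N(I)=\Pr\{\mathcal A_I\mid\mathcal B_{\Lambda\setminus I}\}-\Pr\{\mathcal A_I\}.$$

**Definition 3.2.** The *pairwise relatedness* and the *factorization error* are
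$$\varepsilon_N=\sum_{i<j}\big|\Pr\{\mathcal A_{\{i,j\}}\}-p_{i,N}p_{j,N}\big|,\qquad 
\Delta_N=\max_{I\subset\Lambda}\Big|\Pr\{\mathcal B_I\}-\prod_{i\in I}(1-p_{i,N})\Big|.$$

The next lemma holds for arbitrary events. It reduces our questions to bounding $\Delta_N$ in terms of $\varepsilon_N$.

**Lemma 3.1.** *For every group $I$,*
$$|\varphi^N(I)|\Pr\{\mathcal B_{\Lambda\setminus I}\}\le 3\cdot2^{|I|}\Delta_N.$$
*If $p_{i,N}\le1/2$ for all $i\in I$, the left side is also at most $6\sqrt{\Delta_N}$.*

## 4 Bounds on Task-group Relatedness

### 4.1 Two Special Cases

The first case shows that group relatedness can be invisible to pairs at every sample size.

**Proposition 4.1.** *There are three tasks with the following properties. Their classes have uniform entropy $O(\ln N)$ at each fixed radius, and $t_N^{[i]}\le2/\sqrt N$ almost surely. The three discrepancies are pairwise independent. Yet, for every $N\ge2$ and $\xi^{[i]}=N^{-1/2}$,*
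$$p_{i,N}=\tfrac12,\qquad\Pr\{\mathcal B_\Lambda\}=\tfrac14,\qquad\varphi^N(\{1\})=-\tfrac12 .$$

These events satisfy $\Pr\{\mathcal B_I\cap\mathcal B_J\}\ge\Pr\{\mathcal B_I\}\Pr\{\mathcal B_J\}$ for all $I,J$. Applying the Gaussian correlation inequality to intersections of success events therefore cannot rule out such behavior.

The second case shows that the Lebowitz–Newman bound
$$\gamma\Big(\bigcap_iK_i\Big)-\prod_i\gamma(K_i)\le\sum_{i<j}\big[\gamma(K_i\cap K_j)-\gamma(K_i)\gamma(K_j)\big],\tag{1}$$
which holds for associated events, fails for symmetric convex sets. Take the standard Gaussian measure on the plane, and three symmetric strips of half-width $w$ whose normals are $120^\circ$ apart. Two strips meet in a rhombus of area $8w^2/\sqrt3$. All three meet in a hexagon of area $2\sqrt3\,w^2$. As $w\to0$, the ratio of the left side of (1) to the right side tends to
$$\frac{2\sqrt3}{3(8/\sqrt3-4)}=1+\frac{\sqrt3}{2}>1.$$

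### 4.2 Main Results

For a sufficiently large absolute constant $C_0$, define
$$\omega(\varepsilon)=C_0\big[\ln(2+1/\varepsilon)\big]^{-1/5},\qquad\omega(0)=0 .$$
This function is continuous and increasing.

**Theorem 4.1.** *Let $\gamma$ be a centered Gaussian measure on $\mathbb R^n$, and let $K_1,\dots,K_M$ be closed symmetric convex sets. Put*
$$\varepsilon=\sum_{i<j}\big[\gamma(K_i\cap K_j)-\gamma(K_i)\gamma(K_j)\big].$$
*Then, for all $n$ and $M$,*
$$0\le\gamma\Big(\bigcap_{i=1}^MK_i\Big)-\prod_{i=1}^M\gamma(K_i)\le\omega(\varepsilon).\tag{2}$$

The lower bound is Royen's theorem. The upper bound uses only the covariances of the given sets, with no information about their dilates or boundaries.

**Corollary 4.1.** *Consider a sequence of families as in Theorem 4.1, in arbitrary dimensions.*

1. *If $M$ is fixed and all pairwise covariances tend to zero, then the total variation distance between the law of $(\mathbf 1_{K_i})_{i\le M}$ and the product of its marginals tends to zero.*
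2. *Let $M$ vary, and let $W=\sum_i\mathbf 1_{K_i^c}$. If $\max_i\gamma(K_i^c)\to0$, and both $\mathrm EW$ and $\operatorname{Var}W$ tend to $\lambda<\infty$, then $W$ converges in law to $\mathrm{Poisson}(\lambda)$.*

The second conclusion is classical for positively related indicators [17], a hypothesis that is unavailable here.

We now return to learning. A class is *Donsker* if its empirical process converges weakly to a tight Gaussian process. Bounded VC-subgraph classes are examples, under the usual measurability conditions [18].

**Theorem 4.2.** *Suppose that each $\mathcal F^{[i]}$ is Donsker, and let $\xi^{[i]}=x_i/\sqrt N$ with fixed $x_i>0$. Then $p_{i,N}$, $\varepsilon_N$ and $\varphi^N(I)$ have limits $p_i<1$, $\varepsilon$ and $\varphi(I)$. The task-joint probability has a limit $\pi$, and*
$$1-\prod_i(1-p_i)-\omega(\varepsilon)\le\pi\le1-\prod_i(1-p_i).\tag{3}$$
*For every group $I$,*
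$$|\varphi(I)|\prod_{i\notin I}(1-p_i)\le3\cdot2^{|I|}\omega(\varepsilon).\tag{4}$$
*If $p_i\le1/2$ for all $i\in I$, the left side of (4) is also at most $6\sqrt{\omega(\varepsilon)}$.*

**Remark 4.1.** Suppose the thresholds are chosen so that $\sum_ip_i\le1/2$. Then all $2^M$ limiting EDDMs are at most $12\sqrt{\omega(\varepsilon)}$ in absolute value. This holds whatever the Donsker classes, the regularizer, the data distribution and the number of tasks.

## 5 Bounds at Finite Sample Size

Because (2) does not depend on the dimension, the classes may grow with $N$.

**Theorem 5.1.** *Suppose that the classes contain $d\ge3$ functions in total, each with positive variance and with $|f-\mathrm Ef|\le B\sqrt{\operatorname{Var}f}$. For $N\ge4$, put $\eta=C\,(B^2\ln^7(dN)/N)^{1/6}$. Then, for all positive thresholds,*
$$\Delta_N\le\omega(\varepsilon_N+2M^2\eta)+(M+1)\eta .$$

For fixed $M$ and $B$, it follows that $\varepsilon_N\to0$ implies $\Delta_N\to0$ whenever $\ln d=o(N^{1/7})$.

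## 6 Conclusion

In the Gaussian regime, substantial task-group relatedness requires a total pairwise relatedness that is bounded away from zero, independently of the complexity of the tasks. Outside that regime, groups can carry information that all pairs miss.

Two questions remain open. We do not claim that the logarithmic modulus is optimal, and we do not know whether (1) holds up to an absolute factor. We also do not know whether (4) remains valid when $\varepsilon$ counts only pairs with one task in $I$ and one outside.

## Appendix A. Semigroup Inequalities

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, with expectation $\mathrm E$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The Ornstein–Uhlenbeck semigroup
$$P_tF(x)=\int F\big(e^{-t}x+\sqrt{1-e^{-2t}}\,y\big)\,d\gamma(y)$$
acts entrywise on vectors and matrices, and $\nabla P_t=e^{-t}P_t\nabla$. Its Dirichlet form is $\mathcal E(F,G)=\mathrm E\langle\nabla F,\nabla G\rangle$.

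We write $C_b^k$ for the functions with bounded continuous derivatives of orders $0,\dots,k$. For matrices, $\|\cdot\|$ is the Hilbert–Schmidt norm, $\preceq$ is the semidefinite order, and $v^{\otimes2}=vv^T$.

We use three known facts.

- **Royen's monotonicity** ([6]; see [7, §2] and [8, Proposition 21]). For closed symmetric convex $K,L$, the function $t\mapsto\mathrm E[\mathbf 1_KP_t\mathbf 1_L]$ is nonincreasing.
- **Ehrhard's inequality** [19]. For convex $K$ with $0<\gamma(K)<1$, the function $x\mapsto\Phi^{-1}(\gamma(K+x))$ is concave.
- **The shift inequality** [20]. The same function is $1$-Lipschitz.

Fix closed symmetric convex sets $K_i$ with $0<\gamma(K_i)<1$. Put $W=\sum_i\mathbf 1_{K_i^c}$ and $\lambda=\mathrm EW$. For $t>0$, define
$$m_i=P_t\mathbf 1_{K_i},\qquad q_i=1-m_i,\qquad R_i=\Phi^{-1}(q_i).$$
We display the time index only when needed. Each $q_i$ is smooth with bounded derivatives. By symmetry and the last two facts,
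$$R_i\text{ is even and convex},\qquad|\nabla R_i|^2\le\frac1{e^{2t}-1}\le\frac1{2t}.\tag{5}$$

**Lemma A.1.** *If $F,G\in C_b^1$ are even and have convex sublevel sets, then $\mathrm E\langle P_\tau\nabla F,\nabla G\rangle\ge0$ for every $\tau\ge0$.*

For bounded fields $A,B$ of symmetric matrices, define
$$\mathcal K_\tau(A,B)=\int_0^\tau e^{-r}\,\mathrm E\operatorname{tr}\big[(P_rA)B\big]\,dr .$$

**Lemma A.2.** *The form $\mathcal K_\tau$ has the following properties.*

- *(a) It is symmetric, and $0\le\mathcal K_\tau(A,A)\le\tau\,\mathrm E\|A\|^2$.*
- *(b) If $\pm A\preceq A'$ and $\pm B\preceq B'$, then $\mathcal K_\tau(A,B)\le\mathcal K_\tau(A',B')$. In particular, it is nonnegative on pairs of positive semidefinite fields.*
- *(c) For $F,G\in C_b^2$,*
$$\mathcal K_\tau(\nabla^2F,\nabla^2G)=\mathcal E(F,G)-\mathrm E\langle P_\tau\nabla F,\nabla G\rangle .$$

For continuous $\beta:\mathbb R\to[0,\infty)$, put
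$$\delta(\beta)=\int_{\mathbb R}\beta(r)\,\frac{1-\Phi(r)}{\phi(r)}\,dr .$$

**Lemma A.3.** *Suppose that $\delta(\beta)<\infty$, and let $y_t=\sum_i\beta(R_i)|\nabla R_i|^2$. Then*
$$\int_0^\infty\mathrm Ey_t\,dt\le\delta(\beta)\lambda,\qquad\int_0^\infty\mathrm E[y_tP_tW]\,dt\le2\delta(\beta)\,\mathrm EW^2 .$$

## Appendix B. Domination Inequalities for Hessians

The first lemma constructs a bounded profile $\psi$. The function $\nu$ accounts for the convexity lost by making it bounded.

**Lemma B.1.** *For $\rho\ge2$, put $\kappa=12e^{2\rho^2}$. There are $\psi\in C_b^2(\mathbb R)$ and a bounded continuous $\nu\ge0$, vanishing on $(-\infty,\rho]$, such that*
$$\phi\le\psi'\le\kappa\phi,\qquad\psi''(r)+\nu(r)\ge(1+2|r|)\phi(r),$$
$$\delta\big((\psi')^2\big)\le C\ln\rho,\qquad\delta(\nu^2)\le C\rho^{-2}.$$

With these functions, define
$$u_i=\psi(R_i),\qquad J_i=\nu(R_i)(\nabla R_i)^{\otimes2},\qquad S_i=\nabla^2u_i+J_i .$$
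Let $Z=\prod_km_k$. For distinct indices, let $Z_i$, $Z_{ij}$ and $Z_{ijk}$ denote this product with the indicated factors omitted.

**Lemma B.2.** *For each $t>0$, we have $u_i\in C_b^2$ and*
$$\pm\nabla^2m_i\preceq S_i,\qquad\pm\nabla^2Z_i\preceq\sum_{j\ne i}S_j .$$

## Appendix C. Proofs of Main Results

### C.1 Proof of Lemma 3.1

For disjoint $I,J$, inclusion–exclusion gives
$$\Pr\{\mathcal A_I\cap\mathcal B_J\}=\sum_{U\subset I}(-1)^{|U|}\Pr\{\mathcal B_{U\cup J}\}.$$
Hence
$$\Big|\Pr\{\mathcal A_I\cap\mathcal B_J\}-\prod_{i\in I}p_{i,N}\prod_{j\in J}(1-p_{j,N})\Big|\le2^{|I|}\Delta_N.\tag{6}$$
The quantity to be bounded is the absolute covariance of the indicators of $\mathcal A_I$ and $\mathcal B_{\Lambda\setminus I}$. Applying (6) to its three probabilities proves the first claim.

For the second, assume $\Delta_N>0$ and choose an integer $k$ with $\Delta_N^{-1/2}\le2^k<2\Delta_N^{-1/2}$. If $|I|\le k$, use the first claim. Otherwise, apply (6) to a $k$-element subset of $I$. The absolute covariance is then at most $\Pr\{\mathcal A_I\}\le2^{-k}+2^k\Delta_N\le3\sqrt{\Delta_N}$. ∎

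### C.2 Proofs of Lemmas A.1 and A.2

Write $F=\sup F-\int_{\inf F}^{\sup F}\mathbf 1_{\{F\le c\}}\,dc$, and similarly for $G$. By Royen's monotonicity, $\mathrm E[GP_\tau F]$ is nonincreasing. Its derivative is $-e^{-\tau}\mathrm E\langle P_\tau\nabla F,\nabla G\rangle$. This proves Lemma A.1 for $\tau>0$, and continuity gives $\tau=0$.

Lemma A.2(a) holds because $P_r$ is a self-adjoint, positive semidefinite contraction on $L^2(\gamma)$. For (b), note that $P_r$ preserves $\preceq$, and that matrices satisfying the hypotheses obey
$$2\operatorname{tr}(A'B'-AB)=\operatorname{tr}[(A'-A)(B'+B)]+\operatorname{tr}[(A'+A)(B'-B)]\ge0 .$$
For (c), apply
$$\mathrm E[(v-P_\tau v)w]=\int_0^\tau e^{-r}\,\mathrm E\langle P_r\nabla v,\nabla w\rangle\,dr$$
to $v=\partial_kF$ and $w=\partial_kG$, and sum over $k$. ∎

### C.3 Proof of Lemma A.3

Write $\delta=\delta(\beta)$. We first prove the pointwise bound
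$$\int_0^tP_{t-s}y_s\,ds\le\delta P_tW.\tag{7}$$
By monotone convergence, we may assume for this purpose that $\beta$ has compact support. Define $\theta(\Phi(r))=\beta(r)/\phi(r)^2$, so that $\int_0^1(1-v)\theta(v)\,dv=\delta$. Put
$$\Theta(u)=\delta u-\int_0^u(u-v)\theta(v)\,dv .$$
Then $\Theta''=-\theta$ and $\Theta(0)=\Theta(1)=0$, so $0\le\Theta(u)\le\delta u$ on $[0,1]$. The chain rule for the generator gives
$$\frac d{ds}P_{t-s}\Theta(q_{i,s})=P_{t-s}\big[\theta(q_{i,s})|\nabla q_{i,s}|^2\big]=P_{t-s}\big[\beta(R_{i,s})|\nabla R_{i,s}|^2\big].$$
Integrate over $[s_0,t]$, discard the nonnegative value at $s_0$, let $s_0\downarrow0$, and sum over $i$. This proves (7). Taking expectations and letting $t\to\infty$ gives the first assertion.

For the second, we use the standard energy argument for increasing processes. Let $Q=\int_0^\infty\mathrm E[y_tP_tW]\,dt$, which is finite because $W\le M$. Let $(X_t)$ be the stationary Ornstein–Uhlenbeck process, and put $Y=\int_0^\infty y_t(X_t)\,dt$. By reversibility and (7),
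$$Q=\mathrm E[W(X_0)Y],\qquad\mathrm EY^2=2\int_0^\infty\mathrm E\Big[y_t\int_0^tP_{t-s}y_s\,ds\Big]dt\le2\delta Q .$$
Cauchy–Schwarz gives $Q^2\le2\delta Q\,\mathrm EW^2$. ∎

### C.4 Proof of Lemma B.1

Let $g(r)=\int_{-\infty}^r(1+3|v|)\phi(v)\,dv$. Then $g\le4$ everywhere, and $g=\Phi+3\phi\le5\phi$ on $(-\infty,0]$.

Choose a nonincreasing $C^1$ function $\chi$ that equals $1$ on $(-\infty,\rho]$ and $0$ on $[2\rho,\infty)$, with $|\chi'|\le2/\rho$. Set
$$\psi(r)=\int_{-\infty}^r(\phi+\chi g),\qquad\nu=(1-\chi)g'-\chi'g .$$
The bounds on $g$ give $\phi\le\psi'\le\kappa\phi$ and $\psi\in C_b^2$. Also,
$$\psi''+\nu=-r\phi+g'\ge(1+2|r|)\phi .$$

For $r>0$, Mills' ratio satisfies $(1-\Phi(r))/\phi(r)\le\min(2,1/r)$. We have $\psi'\le5$ on $[0,2\rho]$ and $\psi'\le6\phi$ elsewhere, so $\delta((\psi')^2)\le C\ln\rho$. Finally, $\nu$ vanishes on $(-\infty,\rho]$ and $0\le\nu(r)\le C/r$ for $r\ge\rho$. Hence $\delta(\nu^2)\le C\int_\rho^\infty r^{-3}dr\le C\rho^{-2}$. ∎

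### C.5 Proof of Lemma B.2

Dropping the index, we have
$$\nabla^2q=\phi(R)\nabla^2R-R\phi(R)(\nabla R)^{\otimes2},\qquad 
S=\psi'(R)\nabla^2R+(\psi''+\nu)(R)(\nabla R)^{\otimes2}.$$
The first identity and (5) show that $\phi(R)\nabla^2R$ is bounded. Since $\psi'\le\kappa\phi$, it follows that $u\in C_b^2$.

Put $D=(\nabla q)^{\otimes2}/q$. The standard bound $\phi(r)/\Phi(r)\le1+|r|$ gives $D\preceq(1+|R|)\phi(R)(\nabla R)^{\otimes2}$. Since $\nabla^2R\succeq0$, Lemma B.1 yields
$$\pm\nabla^2q_j\preceq S_j-D_j.\tag{8}$$
This proves the first inequality. Next,
$$\nabla^2Z_i=-\sum_{j\ne i}Z_{ij}\nabla^2q_j+\sum_{\substack{j,k\ne i\\j\ne k}}Z_{ijk}\nabla q_j\nabla q_k^T .$$
By (8) and $0\le Z_{ij}\le1$, the first sum lies between $\pm\sum_{j\ne i}(S_j-D_j)$.

For the second sum, fix a vector $v$ and put $c_j=\langle\nabla q_j,v\rangle$. Since $2|c_jc_k|\le c_j^2q_k/q_j+c_k^2q_j/q_k$,
$$\Big|\sum_{j,k}Z_{ijk}c_jc_k\Big|\le\sum_{j\ne i}\frac{c_j^2}{q_j}\sum_{k\ne i,j}q_kZ_{ijk}\le\sum_{j\ne i}\langle D_jv,v\rangle .$$
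The inner sum is at most $1$ because it is the probability that exactly one of a family of independent events, with probabilities $q_k$, occurs. Adding the two bounds completes the proof. ∎

### C.6 Proof of Theorem 4.1

Taking linear preimages, we may assume that $\gamma$ is standard. The claim is trivial if some set has measure $0$, and sets of measure $1$ may be discarded. Let $\Delta$ denote the difference in (2). By Royen's theorem, $\Delta$ and all pairwise covariances are nonnegative.

Fix $\rho\ge2$ and assume that $\varepsilon\le e^{-8\rho^2}$. With $V=\operatorname{Var}W$, we then have
$$\kappa^2\varepsilon\le1/\rho,\qquad\sum_i\operatorname{Var}\mathbf 1_{K_i}\le V\le\mathrm EW^2\le\lambda^2+\lambda+2\varepsilon\le(1+\lambda)^2.\tag{9}$$

**Step 1: interpolation.** The expectation $\mathrm EZ$ tends to $\gamma(\bigcap_iK_i)$ as $t\to0$, and to $\prod_i\gamma(K_i)$ as $t\to\infty$. Its derivative is $-\sum_i\mathcal E(m_i,Z_i)$. At time $t$, write
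$$\mathcal K=\mathcal K_{\rho t},\qquad b_i=\nabla m_i,\qquad a_i=P_{\rho t}b_i .$$
Lemma A.2(c) gives $\Delta=\int_0^\infty(L_t+H_t)\,dt$, where
$$L_t=\mathrm E\sum_{i\ne j}Z_{ij}\langle a_i,b_j\rangle,\qquad H_t=\sum_i\mathcal K(\nabla^2m_i,\nabla^2Z_i).$$

**Step 2: the term $L_t$.** Put $a=\sum_ia_i$ and $b=\sum_ib_i$, and let
$$\bar a=|a|+\Big(\sum_i|a_i|^2\Big)^{1/2},\qquad\bar b=|b|+\Big(\sum_i|b_i|^2\Big)^{1/2}.$$
Since $Z_{ij}=Z+q_iZ_i+q_jZ_j+q_iq_jZ_{ij}$, the sum inside $L_t$ equals
$$\begin{aligned}
&Z\Big[\langle a,b\rangle-\sum_i\langle a_i,b_i\rangle\Big]+\sum_iq_iZ_i\big[\langle a_i,b-b_i\rangle+\langle a-a_i,b_i\rangle\big]\\
&\qquad+\sum_{i<j}q_iq_jZ_{ij}\big[\langle a_i,b_j\rangle+\langle a_j,b_i\rangle\big].
\end{aligned}$$
Each bracket is at most $2\bar a\bar b$ in absolute value. The coefficients are probabilities of disjoint outcomes of independent Bernoulli$(q_i)$ trials, so their sum is at most $1$. Therefore $|L_t|\le2\mathrm E[\bar a\bar b]$.

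Let $F\in L^2(\gamma)$ be even, with Hermite components $F_k$. Then $F_1=0$, so for $\sigma\ge0$,
$$\int_0^\infty\mathrm E|P_{\sigma t}\nabla P_tF|^2dt=\sum_{k\ge2}\frac{k\,\mathrm EF_k^2}{2k+2(k-1)\sigma}\le\frac{\operatorname{Var}F}{2+\sigma}.$$
Apply this to $W$ and to each $\mathbf 1_{K_i}$, with $\sigma=\rho$ and with $\sigma=0$. We obtain $\int_0^\infty\mathrm E\bar a^2\,dt\le4V/\rho$ and $\int_0^\infty\mathrm E\bar b^2\,dt\le2V$. Hence
$$\int_0^\infty|L_t|\,dt\le6V/\sqrt\rho.\tag{10}$$

**Step 3: domination of $H_t$.** Lemmas B.2 and A.2(b) give $H_t\le\sum_{i\ne j}\mathcal K(S_i,S_j)$. Expand
$$\mathcal K(S_i,S_j)=\mathcal K(\nabla^2u_i,\nabla^2u_j)+\mathcal K(J_i,S_j)+\mathcal K(S_i,J_j)-\mathcal K(J_i,J_j).$$
Each $u_i$ is an increasing function of the even convex function $R_i$. By Lemmas A.1 and A.2(c), the first term is at most $\mathcal E(u_i,u_j)$.

All $S_i$ and $J_i$ are positive semidefinite. We may therefore drop the last term and add the diagonal terms to the two middle sums. With $U=\sum_iu_i$ and $J=\sum_iJ_i$, this gives
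$$H_t\le\sum_{i\ne j}\mathcal E(u_i,u_j)+2\mathcal K(J,\nabla^2U+J).$$
Lemma A.2(c) implies $\mathcal K(\nabla^2U,\nabla^2U)\le\mathcal E(U,U)$. By Cauchy–Schwarz for $\mathcal K$,
$$H_t\le\sum_{i\ne j}\mathcal E(u_i,u_j)+2\sqrt{\mathcal K(J,J)\,\mathcal E(U,U)}+2\mathcal K(J,J).\tag{11}$$

**Step 4: the pairwise terms.** Since $\psi'\le\kappa\phi$, the function $v_i=\kappa q_i-u_i$ is also nondecreasing in $R_i$. By Lemma A.1, all four terms in the expansion of $\mathcal E(u_i+v_i,u_j+v_j)$ are nonnegative. Thus $0\le\mathcal E(u_i,u_j)\le\kappa^2\mathcal E(q_i,q_j)$. Since $\int_0^\infty\mathcal E(q_i,q_j)\,dt=\frac12\operatorname{Cov}(\mathbf 1_{K_i},\mathbf 1_{K_j})$,
$$\int_0^\infty\sum_{i\ne j}\mathcal E(u_i,u_j)\,dt\le\kappa^2\varepsilon\le1/\rho.\tag{12}$$
Lemma A.3 with $\beta=(\psi')^2$ bounds the diagonal terms, so
$$\int_0^\infty\mathcal E(U,U)\,dt\le1/\rho+C\lambda\ln\rho.\tag{13}$$

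**Step 5: the loss of convexity.** If $J_i\ne0$, then $R_i>\rho$ and hence $q_i>1/2$. At any point there are at most $2\sum_iq_i=2P_tW$ such indices. By Cauchy–Schwarz and (5),
$$t\|J\|^2\le2t\,(P_tW)\sum_i\nu(R_i)^2|\nabla R_i|^4\le(P_tW)\sum_i\nu(R_i)^2|\nabla R_i|^2 .$$
Lemma A.2(a), followed by Lemma A.3 with $\beta=\nu^2$, yields
$$\int_0^\infty\mathcal K(J,J)\,dt\le\rho\int_0^\infty t\,\mathrm E\|J\|^2dt\le C\,\mathrm EW^2/\rho.\tag{14}$$
Combining (9)–(14), with Cauchy–Schwarz in $t$, we obtain
$$\Delta\le C(1+\lambda)^2\sqrt{\ln\rho/\rho}.\tag{15}$$

**Step 6: removal of $\lambda$.** If $\lambda\le\ln\rho$, then (15) gives $\Delta\le C\rho^{-2/5}$. Otherwise, choose a subfamily $I$ with
$$\ln\rho<\sum_{i\in I}\gamma(K_i^c)\le1+\ln\rho .$$
Its sum of covariances is at most $\varepsilon$, and $\prod_{i\in I}\gamma(K_i)\le1/\rho$. Applying (15) to this subfamily gives
$$\Delta\le\gamma\Big(\bigcap_{i\in I}K_i\Big)\le\frac1\rho+C(2+\ln\rho)^2\sqrt{\frac{\ln\rho}\rho}\le C\rho^{-2/5}.$$

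For $0<\varepsilon\le e^{-32}$, take $\rho^2=\frac18\ln(1/\varepsilon)$. For $\varepsilon=0$, let $\rho\to\infty$. For $\varepsilon>e^{-32}$, the claim follows from $\Delta\le1$ once $C_0$ is large enough. ∎

### C.7 Proof of Corollary 4.1

Theorem 4.1 applies to every subfamily with the same bound $\omega(\varepsilon)$. The first assertion therefore follows from (6).

For the second, put $p_i=\gamma(K_i^c)$. Then $2\varepsilon=\operatorname{Var}W-\sum_ip_i(1-p_i)\to0$. Fix $z\in[0,1]$, and average (2) over a random subfamily that contains each index independently with probability $1-z$. This gives
$$0\le\mathrm Ez^W-\prod_i\big(1-(1-z)p_i\big)\le\omega(\varepsilon).$$
The product tends to $e^{-\lambda(1-z)}$, the Poisson generating function. ∎

### C.8 Proof of Theorem 4.2

A finite union of Donsker classes is Donsker [18]. Hence $(\sqrt N\,t_N^{[i]})_i$ converges in law to $(T_i)_i$, where $T_i=\sup_{f\in\mathcal F^{[i]}}|G_f|$ for a single tight centered Gaussian process $G$.

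The distribution function of $T_i$ is positive and log-concave on $(0,\infty)$, so it is continuous there. Thus the probability of each pattern of failures converges to that of the corresponding pattern of events $\{T_i>x_i\}$, and $p_i<1$.

The paths of $G$ are uniformly continuous for a totally bounded semimetric, so each supremum may be taken over a countable subset. Keep only the first $k$ functions of each subset. The success events are then closed symmetric convex sets for a finite-dimensional Gaussian vector. Apply Theorem 4.1 and let $k\to\infty$. By continuity of $\omega$,
$$0\le\Pr\{T_i\le x_i\text{ for all }i\in I\}-\prod_{i\in I}(1-p_i)\le\omega(\varepsilon)\qquad(I\subset\Lambda).$$
This proves (3). It also shows that $\lim_N\Pr\{\mathcal B_{\Lambda\setminus I}\}\ge\prod_{i\notin I}(1-p_i)>0$, so each EDDM converges. Lemma 3.1, applied to the limiting events, gives the remaining assertions. ∎

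### C.9 Proof of Theorem 5.1

We use the following case of [21, Proposition 2.1]. Consider $N$ i.i.d. centered vectors in $\mathbb R^d$ whose coordinates have variance $1$ and are bounded by $B$. Their normalized sum and the centered Gaussian vector with the same covariance assign probabilities differing by at most $\eta$ to every axis-parallel rectangle.

After standardizing the functions, each $\mathcal B_I$ is a symmetric rectangle. Each pairwise covariance changes by at most $3\eta$ under the Gaussian approximation. The Gaussian sum of covariances is therefore at most $\varepsilon_N+2M^2\eta$. Apply Theorem 4.1 to each subfamily. Returning to the sample costs at most $\eta$ for the intersection and $M\eta$ for the product. ∎

### C.10 Proof of Proposition 4.1

Let $\mathbf z^{[i]}=(u^{[i]},b^{[i]})\in[0,1]\times\{0,1\}$, where the $u^{[i]}$ are independent and uniform. Independently of them, let $(b^{[1]},b^{[2]},b^{[3]})$ be uniform on the four triples with even sum. The samples of any two tasks are independent, and hence so are their discrepancies.

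Call a finite set $A\subset[0,1]\times\{0,1\}$ *odd* if an odd number of its points have second coordinate $1$. Put $c_k=(k-\frac12)^{-1/2}$, and give each task the class $\{c_{|A|}\mathbf 1_A:A\text{ odd}\}$.

At any fixed radius, there is a $k_0$ such that the functions with $|A|>k_0$ lie within that radius of zero. The remaining functions have at most $k_0(N+1)^{k_0}$ restrictions to any $N$ points. This proves the entropy bound.

All expected risks are zero, and the sample points are almost surely distinct. The sequence $c_k$ decreases, while $kc_k$ increases. Thus, for $N\ge2$, every $A$ other than the sample itself gives an empirical risk of at most
$$\max\Big\{c_{N+1},\frac{N-1}Nc_{N-1}\Big\}\le N^{-1/2}.$$
If the sample is odd, taking $A$ to be the sample gives the empirical risk $c_N\in(N^{-1/2},2N^{-1/2}]$.

A task therefore fails exactly when its sample is odd. The three failure indicators are uniform on the triples with even sum, which gives the stated values. ∎
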